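\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathcal G}\newcommand{\V}{\mathcal V}
\newcommand{\ii}{\mathrm i}\newcommand{\dd}{\,\mathrm d}
\newcommand{\ent}{\mathfrak e}\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hb}{\widehat\beta}\newcommand{\tb}{\widetilde\beta}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\spec}{spec}
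\DeclareMathOperator{\soft}{soft}\DeclareMathOperator{\Real}{Re}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1}\enspace}

\begin{document}
\title{Optimal Estimation of Many Linear Functionals in Dense\\
Gaussian Linear Models with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian linear regression with $n$ observations and $p$ covariates,
where $p/n$ stays in a compact subset of $(1,\infty)$, the coefficient vector has
bounded Euclidean norm, and the design covariance is unknown apart from fixed
spectral bounds $0<\ell<L$. \citet{Lu2026} showed that one linear functional has
minimax error $n^{-\alpha/2}$ for an explicit $\alpha\in(0,1)$. We determine how
many functionals can be hard at the same time. For $k$ up to a constant fraction
of $p$, the minimax size of the $k$th largest coordinate error is of order
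$k^{-1/2}\{k\log(ep/k)/n\}^{\alpha/2}$, and one estimator attains it for all $k$.
Worst-case errors therefore have a power-law tail of index $2/(1-\alpha)$. No
debiasing method can give a Gaussian empirical error distribution on the
$n^{-1/2}$ scale throughout the model. The minimax $\ell_q$ rate has an elbow at
$q=2/(1-\alpha)$, and for $2<q<\infty$ every estimator that is linear in the
response is suboptimal by a power of $n$. For an arbitrary bounded family of
loadings, metric entropy determines the minimax uniform error within a factor
$\log^{5/2}n$. The lower bounds follow from one prior under which the regression
model, given the design, is exactly a Gaussian shift experiment.
\end{abstract}

\section{Introduction}\label{sec:intro}

A regression analysis seldom reports a single number. An association study gives
an estimate for every covariate, and a fitted model is used at many test points.
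In such cases one needs to know how the errors are distributed across targets
under one data-generating law. We study this question in the Gaussian linear
model when $\gamma=p/n>1$ is bounded and neither the coefficient vector $\beta$
nor the inverse of the unknown design covariance $\Sigma$ is sparse.

When $\Sigma$ is known, the coordinates of $\Sigma^{-1}X^\top Y/n$ are
asymptotically normal around those of $\beta$ on the $n^{-1/2}$ scale. Debiased
versions of regularized estimators have the same property for most coordinates
\citep{BellecZhang2023,CelentanoMontanariWei2023}. \citet{LiSur2026} dispense
with knowledge of $\Sigma$ for right-rotationally invariant designs and prove
that the empirical distribution of their coordinate errors has a Gaussian limit.
\citet{YanLiLiu2026} use a Haar-distributed eigenbasis to estimate averages of a
function of the coefficients. They also show that, at $p=n$, the parametric rate
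for the second moment of the coefficients fails for deterministic eigenbases.

When $\Sigma$ is unknown and deterministic, sharp rates are available at two
extremes. For the whole vector, the Euclidean error does not vanish even if
$\Sigma=I_p$ \citep{Dicker2016}. For one coordinate,
\citet{ChenLiuMukherjee2024} proved consistency. \citet{Lu2026} then showed that
the minimax mean squared error of $v^\top\beta$, for a fixed unit vector $v$, is
of order $n^{-\alpha}$. The exponent $\alpha\in(0,1)$ is a harmonic measure
determined by $\gamma$ and the spectral bounds, and the rate is attained by a
contour integral of ridge estimators called Bocca.

The least favorable priors of \citet{Lu2026} are built around the given loading
$v$. They exhibit one hard coordinate at a time. This leaves room for a large
improvement: an estimator might behave as if $\Sigma$ were known on all but a
handful of coordinates. We show that this is impossible and find the improvement
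that is possible. Let $|x|_{(k)}$ be the $k$th largest of $|x_1|,\dots,|x_p|$.
Over the Gaussian model $\G$ of Section~\ref{sec:setup}, and for $1\le k\le cp$,
we prove
\begin{equation}\label{eq:profile}
 \inf_{\tb}\sup_{P\in\G}\E_P|\tb-\beta|_{(k)}\asymp\rho_k,
 \qquad
 \rho_k=\Big(\frac1{\sqrt k}\Big)^{1-\alpha}
        \Big(\sqrt{\frac{\log(ep/k)}n}\Big)^{\alpha}.
\end{equation}
The two quantities in parentheses are the error profiles of the zero estimator
and of $p$ independent $N(0,1/n)$ errors. Equivalently, the fraction of
coordinates with error above $t/\sqrt n$ decays like $t^{-q_*}$, up to a power of
$\log t$, where
\[
 q_*=\frac2{1-\alpha}.
\]
In particular, a Gaussian limit for the empirical error distribution cannot hold
for all well-conditioned covariances, whatever estimator is used.

The index $q_*$ marks a phase transition. Under $\ell_q$ loss, ignorance of
$\Sigma$ costs a constant factor when $q<q_*$ and a power of $n$ when $q>q_*$.
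Although Bocca is optimal for each single loading, it is polynomially suboptimal
for every $2<q<\infty$, as is any estimator linear in $Y$. We attain
\eqref{eq:profile} by thresholding differences of Bocca estimators of increasing
degree. Both the elbow and the remedy have classical counterparts in
nonparametric regression \citep{Nemirovski1985,DJKP1995}. Here the parameter set
is a Euclidean ball, and the elbow is created by the unknown covariance.

We also treat an arbitrary bounded family $\V$ of loadings. Its minimax uniform
error lies between a bound of Sudakov type and a bound of Dudley type, in which
the usual power $1/2$ of the entropy is replaced by $\alpha/2$. These bounds
differ by at most a factor of order $\log^{5/2}n$. They give the exact order
$(k/n)^{\alpha/2}$ for $k$-dimensional projections, and the exact order for
prediction when the test covariance has polynomially decaying eigenvalues, apart
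from one critical decay exponent. A logarithmic gap also remains for $\ell_q$
loss at $q=q_*$.

The lower bounds use only textbook tools, and they hold in every model that
contains $\G$. The upper bounds are proved for Gaussian data. They start from
results of \citet{Lu2026}, which are stated in Proposition~\ref{prop:lu}.

\medskip\noindent{\bf Paper organization.}
Section~\ref{sec:setup} gives the model and recalls the Bocca estimator.
Section~\ref{sec:upper} constructs the multilevel estimators.
Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:app}
draws the consequences for debiasing, $\ell_q$ loss and prediction. The theorems
are proved in the Appendix.

\medskip\noindent{\bf Notation.}
The positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$ and
$O(\cdot)$, depend only on the fixed model constants unless stated otherwise. All
statements are for sufficiently large $n$. We write $\|\cdot\|_q$ for vector
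norms, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the operator and Frobenius norms,
and $\|\xi\|_{L^r}=(\E|\xi|^r)^{1/r}$. For a subspace $E$, $P_E$ is the
orthogonal projection onto $E$ and $B_E$ is its Euclidean unit ball. The
coordinate vectors are $e_1,\dots,e_p$.

\section{Problem Setup}\label{sec:setup}

Fix $0<\ell<L$, $1<\gamma_0\le\gamma_1$ and $B_0,\bar\sigma>0$, all known. Assume
$\gamma=p/n\in[\gamma_0,\gamma_1]$. The model $\G$ consists of the laws of
\[
 X=Z\Sigma^{1/2},\qquad Y=X\beta+\sigma\varepsilon,\qquad
 \ell I_p\preceq\Sigma\preceq LI_p,\quad \|\beta\|_2\le B_0,\quad
 0<\sigma\le\bar\sigma,
\]
where all entries of $Z\in\R^{n\times p}$ and $\varepsilon\in\R^n$ are
independent $N(0,1)$. Put $\kappa=L/\ell$. After rescaling $X$ and $\beta$ we
take $L=1$.

The exponent $\alpha=\alpha(\kappa,\gamma)$ is the value at zero of the bounded
harmonic function on $\{|\mu-1|<\sqrt\gamma\}\setminus[\kappa^{-1},1]$ that
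equals $0$ on the slit and $1$ on the circle. \citet{Lu2026} expresses it by
elliptic integrals. It stays in a compact subset of $(0,1)$.

For a compact set $\V=-\V\subset\R^p$ of loadings, define
\[
 \mathfrak R(\V)=\inf_{\tb}\sup_{P\in\G}
 \E_P\sup_{v\in\V}|v^\top(\tb-\beta)|.
\]
Closing and symmetrizing a bounded family does not change this loss. The entropy
number $\ent_m=\ent_m(\V)$ is the least radius at which $2^{m-1}$ closed
Euclidean balls cover $\V$. In particular $\ent_1=\max_{v\in\V}\|v\|_2$.

\subsection{The Bocca Estimator}

Let $\widehat S=XX^\top/n$ and $\delta=1/\log n$. For $u>0$, let $\Gamma_u$ be
the circle $|\mu-1|=\sqrt\gamma(1+u)$, and put
\[
 \zeta(\mu)=\mu-\frac\mu n\tr\{\Sigma(\Sigma-\mu)^{-1}\},\qquad
 \mathcal I=\Big(\zeta\big(1-\sqrt\gamma(1+\delta)\big),\,
                 \zeta\big(1+\sqrt\gamma(1+\delta)\big)\Big).
\]
On $\Gamma_\delta$, let $\widehat\zeta(\mu)$ be the continuous solution of
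$n^{-1}\tr(\widehat S-\widehat\zeta(\mu))^{-1}=-1/\mu$ selected in
\citet[Section~3]{Lu2026}. A \emph{filter with margin $u$} is a deterministic
function $g$ that is holomorphic on and inside $\Gamma_u$, is real on the real
axis, and has $g(0)=1$. For a filter with margin at least $\delta$, the Bocca
estimator is
\[
 \hb(g)=-\Real\frac1{2\pi\ii}\oint_{\Gamma_\delta}\frac{1-g(\mu)}\mu\,
 \frac1nX^\top\big(\widehat S-\widehat\zeta(\mu)\big)^{-1}Y\dd\mu,
\]
with $\hb(g)=0$ when $\widehat\zeta$ does not exist. It is linear in $Y$.

\begin{proposition}[{\citealp[Section~3.1 and Appendices A.1, D, E, H]{Lu2026}}]
\label{prop:lu}
The following hold uniformly over $\G$.
\begin{enumerate}
\item[(a)] For every small $u>0$ there are $h_u\asymp1$ and
$\alpha_u=\alpha+O(u)$ such that, for each integer $K\ge1$, an explicit filter
$g$ with margin $u$ satisfies
\[
 \sup_{[\kappa^{-1},1]}|g|\le2e^{-Kh_u\alpha_u},\qquad
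 \sup_{\Gamma_u}|g|\le2e^{Kh_u(1-\alpha_u)}.
\]
\item[(b)] There is an event $\mathcal A$ with
$\PP(\mathcal A^c)\lesssim n^{-10}$ on which $\widehat\zeta$ exists,
$\|\widehat S\|_\op\le C$, $\spec(\widehat S)\subset\mathcal I$, and
\[
 \sup_{\mu\in\Gamma_\delta}
 \big\|(\widehat S-\widehat\zeta(\mu))^{-1}-(\widehat S-\zeta(\mu))^{-1}\big\|_\op
 \lesssim n^{-3/4}\log^Cn.
\]
\item[(c)] For every unit vector $v$ and every filter $g$ with margin $\delta$,
\[
 \E\big[\ind_{\mathcal A}\langle v,\hb(g)-\beta+g(\Sigma)\beta\rangle^2\big]
 \lesssim n^{-1}\sup_{\Gamma_\delta}|g|^2.
\]
\end{enumerate}
\end{proposition}

\section{Multilevel Bocca Estimators}\label{sec:upper}

The bias $-g(\Sigma)\beta$ is bounded in Euclidean norm, so it can be large in
only a few orthogonal directions. A filter tuned to the worst direction adds
needless variance in all the others. We therefore use a sequence of filters.

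Let $J=\lceil\frac12\log n\rceil$ and fix a small constant $\delta_*>0$. For
$1\le j\le J$, let $g_j$ be the filter of Proposition~\ref{prop:lu}(a) with
margin $\delta_j=\delta_*/j+2\delta$ and $K=\lceil j/h_{\delta_j}\rceil$. Since
$\delta_j\asymp1/j$,
\begin{equation}\label{eq:filters}
 \sup_{[\kappa^{-1},1]}|g_j|\lesssim e^{-\alpha j},\qquad
 \sup_{\Gamma_{\delta_j}}|g_j|\lesssim e^{(1-\alpha)j}.
\end{equation}
Put $g_0\equiv1$, and define $\hb^{(j)}$ and its noise $\xi_j$ by
\[
 \hb^{(j)}=\hb(g_j)=\beta-g_j(\Sigma)\beta+\xi_j,\qquad 0\le j\le J.
\]
Thus $\hb^{(0)}=\xi_0=0$. Handling many loadings requires more than a second
moment. The next lemma, proved in Appendix~\ref{app:moments}, gives sub-Gaussian
moments on the same scale.

\begin{lemma}\label{lem:moments}
There is an event $\mathcal B$ with $\PP(\mathcal B^c)\lesssim n^{-10}$ such
that, for all $1\le j\le J$, $\|v\|_2=1$ and $2\le r\le2n$,
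\[
 \|\ind_{\mathcal B}\,v^\top\xi_j\|_{L^r}\lesssim
 e^{(1-\alpha)j}\sqrt{r/n}\,\big\{1+j^{10}(r/n)^{1/4}\big\}.
\]
\end{lemma}

\subsection{Thresholding}

Let $\soft_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$ act coordinatewise.
Define $\hb^{\rm th}$ by clipping each coordinate of
\[
 \sum_{j=1}^J\soft_{\lambda_j}\big(\hb^{(j)}-\hb^{(j-1)}\big),
 \qquad \lambda_j=C_*e^{(1-\alpha)j}\sqrt{j/n},
\]
to $[-B_0,B_0]$. This is levelwise shrinkage in the sense of \citet{DJKP1995},
with the filter degree in place of the resolution level.

\begin{theorem}\label{thm:upper-coord}
If $C_*$ is a sufficiently large constant, then with $\rho_k$ as in
\eqref{eq:profile},
\[
 \sup_{P\in\G}\E_P\max_{1\le k\le p}
 \frac{|\hb^{\rm th}-\beta|_{(k)}}{\rho_k}\lesssim1.
\]
\end{theorem}

\subsection{Chaining}

For a general family $\V$ we build the chaining decomposition of
\citet{Dudley1967} into the estimator. Put $m_j=\lceil ne^{-2j}\rceil$ for
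$0\le j\le J$, so that $m_0=n$ and $m_J=1$. Let $\pi_j:\V\to\R^p$ take at most
$2^{m_j-1}$ values and satisfy $\|v-\pi_jv\|_2\le\ent_{m_j}$, with
$\pi_J\equiv0$. Set
\[
 \widehat T(v)=\sum_{j=1}^J\langle\pi_{j-1}v-\pi_jv,\hb^{(j)}\rangle,\qquad
 \hb^{\V}\in\operatorname*{argmin}_{\|x\|_2\le B_0}\
 \sup_{v\in\V}|v^\top x-\widehat T(v)|.
\]
The few long links receive filters with small bias, and the many short links
receive filters with small variance.

\begin{theorem}\label{thm:upper-gen}
For every compact symmetric $\V\subset\R^p$,
\[
 \sup_{P\in\G}\E_P\sup_{v\in\V}|v^\top(\hb^{\V}-\beta)|
 \lesssim\sum_{m=1}^n\frac{\ent_m}m\Big(\frac mn\Big)^{\alpha/2}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\section{Information-Theoretic Lower Bounds}\label{sec:lower}

The first result matches Theorem~\ref{thm:upper-coord}, including the logarithm,
and completes \eqref{eq:profile}.

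\begin{theorem}\label{thm:lower-coord}
There is $c>0$ such that, for $1\le k\le cp$ and every estimator $\tb$,
\[
 \sup_{P\in\G}P\big(|\tb-\beta|_{(k)}\ge c\rho_k\big)\ge\frac14.
\]
\end{theorem}

\begin{theorem}\label{thm:lower-gen}
Let $\V$ be compact and symmetric, with linear span of dimension $D\ge1$. Then
\[
 \mathfrak R(\V)\gtrsim\max_{1\le m\le n}\chi_m\,\ent_m\Big(\frac mn\Big)^{\alpha/2},
 \qquad \chi_m^2=\min\Big\{1,\frac n{D\log^3(en/m)}\Big\}.
\]
\end{theorem}

Since $\chi_m\gtrsim\log^{-3/2}n$, the bounds in Theorems~\ref{thm:upper-gen}
and~\ref{thm:lower-gen} differ by a factor $O(\log^{5/2}n)$. The next theorem
covers Bocca with any filter, and ridge regression with any correction matrix
computed from the design.

\begin{theorem}\label{thm:linear}
Let $2\le q<\infty$. Every estimator of the form $\tb=\mathsf A(X)Y$ satisfies
\[
 \sup_{P\in\G}\E_P\|\tb-\beta\|_q\gtrsim
 n^{-\alpha(1/2-1/q)}(\log n)^{-3\alpha/q}.
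\]
\end{theorem}

Appendix~\ref{app:lower} derives all three theorems from the following
construction, which is proved in Appendix~\ref{app:shift}.

\begin{theorem}[A Gaussian shift experiment]\label{thm:shift}
There is $c_0>0$ with the following property. Let $1\le m\le c_0n$, and let
$E\subset\R^p$ be a subspace with $1\le\dim E\le c_0n/\log^3(n/m)$. Then there
are a number $b\asymp(m/n)^{\alpha/2}$, a random covariance matrix $\Sigma$, and
random vectors $\beta_\theta$, $\theta\in B_E$, for which (i)--(iii) hold. Here
$\QQ_\theta$ is the joint law of $(\Sigma,\beta_\theta)$ and of Gaussian
regression data $(X,Y)$ with parameters $(\Sigma,\beta_\theta,\bar\sigma)$.
\begin{enumerate}
\item[(i)] The vector $\beta_\theta-b\theta$ lies in $E^\perp$, and its law is
invariant under rotations of $E^\perp$.
\item[(ii)] With probability $1-o(1)$,
$\kappa^{-1}I_p\preceq\Sigma\preceq I_p$ and $\|\beta_\theta\|_2\le B_0$.
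\item[(iii)] The law of $X$ does not depend on $\theta$, and
$Y\mid X\sim N(H\theta,\Xi)$, where $H$ and $\Xi\succeq\bar\sigma^2I_n$ depend
only on $X$. With probability $1-o(1)$, $\|H\|_\op\le\bar\sigma\sqrt m/10$.
\end{enumerate}
The $o(1)$ terms are uniform in $m$, $E$ and $\theta$.
\end{theorem}

If $\Sigma$ were known, moving $P_E\beta$ by a distance $b$ would carry a
Kullback--Leibler divergence of order $nb^2$. In Theorem~\ref{thm:shift} it
carries at most a constant times $m\asymp nb^{2/\alpha}$, in every direction of
$E$ at once.

\begin{remark}\label{rem:overview}
The precision matrix in our prior is a spiked identity. Its density has a
determinant factor that makes the spikes Gaussian given the design. This device
is due to \citet{KongValiant2018} and \citet{VerzelenGassiat2018}.
\citet{Lu2026} combined it with $O(\log n)$ spikes weighted by the residues of a
reciprocal hyperbolic cosine, and we borrow that choice of weights.

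Two further ideas are needed. First, the two hypotheses of \citet{Lu2026} differ
through a conditional variance. We use a single prior for $\Sigma$ and let a
vector parameter enter only the conditional mean, as $R(S)X_E\theta$. Here $X_E$
is the part of the design in $E$, $S$ is the Gram matrix of the remaining part,
and $R$ is a rational function that is far smaller on the spectrum of $S$ than at
zero. Second, this takes up to a constant multiple of $n$ spikes, which is beyond
the volume argument used there to control the spectrum of $\Sigma$. We control it
under the posterior instead. Whatever the spikes are, the design contains a large
standard Gaussian block, and this bounds the posterior covariance of the spikes.
\end{remark}

\section{Applications to Debiasing and Prediction}\label{sec:app}

\subsection{Debiasing Methods}

\begin{corollary}\label{cor:debias}
\textup{(a)} Let $1/p\le u\le c$. Consider intervals $\tb_i\pm w$ with a common
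deterministic half-width $w$ that, under every $P\in\G$, miss fewer than $up$
coefficients with probability at least $0.9$. The smallest possible $w$ is of
order
\[
 n^{-1/2}\,u^{-(1-\alpha)/2}\log^{\alpha/2}(1/u).
\]
\textup{(b)} For every sequence of estimators $\tb$ and every constant $M$, there
are $P_n\in\G$ with the following property. For no choice of possibly random
scales $0<s_i\le M$ does the empirical distribution of
$\sqrt n(\tb_i-\beta_i)/s_i$, $i\le p$, converge weakly in $P_n$-probability to
$N(0,1)$.
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:upper-coord}, Markov's inequality and
Theorem~\ref{thm:lower-coord}, with $k=\lceil up\rceil$. For (b), fix $u$.
Theorem~\ref{thm:lower-coord} gives $P_n$ under which, with probability at least
$1/5$, a fraction $u$ of the standardized errors have absolute value at least
$x=cu^{-c}/M$. For small $u$ the normal tail bound $2e^{-x^2/2}$ is below $u/2$.
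\end{proof}

\subsection{Estimation of the Coefficient Vector}

\begin{corollary}\label{cor:lq}
Let $1\le q\le\infty$ be fixed and bounded away from $q_*=2/(1-\alpha)$. With
constants that also depend on $q$ and on this separation,
\[
 \inf_{\tb}\sup_{P\in\G}\E_P\|\tb-\beta\|_q\asymp
 \begin{cases}
  n^{1/q-1/2},&q<q_*,\\
  (\log n/n)^{\alpha/2},&q>q_*,
 \end{cases}
\]
and $\hb^{\rm th}$ attains these rates. At $q=q_*$, the minimax risk lies between
constant multiples of $(\log n/n)^{\alpha/2}$ and $n^{-\alpha/2}\sqrt{\log n}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper-coord}, the risk of $\hb^{\rm th}$ is at most
$C\|(\rho_k)_{k\le p}\|_q$. Summing the $q$th powers of
$\rho_k=n^{-\alpha/2}k^{-1/q_*}\log^{\alpha/2}(ep/k)$, or maximizing if
$q=\infty$, gives the upper bounds. For the lower bounds, use
$\|x\|_q\ge k^{1/q}|x|_{(k)}$ in Theorem~\ref{thm:lower-coord} with
$k=\lfloor cp\rfloor$ and with $k=1$.
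\end{proof}

With known $\Sigma$, the rate is $n^{1/q-1/2}$ for every finite $q$. This follows
from the estimator $\Sigma^{-1}X^\top Y/n$ and Assouad's lemma on the cube
$\{\pm c/\sqrt n\}^p$. For $2<q<\infty$ we have
$\alpha(1/2-1/q)<\min\{1/2-1/q,\alpha/2\}$. Theorem~\ref{thm:linear} therefore
shows that linear estimators lose a power of $n$ throughout this range.

\subsection{Prediction under Covariate Shift}

If an independent test point has known second-moment matrix $T$, the root mean
squared error in its predicted mean response is $\|T^{1/2}(\tb-\beta)\|_2$. This
is the loss of the family $\V_T=T^{1/2}B_{\R^p}$.

\begin{corollary}\label{cor:pred}
\textup{(a)} If $T$ is an orthogonal projection of rank $k$, $1\le k\le p$, then
$\mathfrak R(\V_T)\asymp(k/n)^{\alpha/2}$.

\noindent\textup{(b)} Suppose the $i$th largest eigenvalue of $T$ is of order
$i^{-a}$ for $i\le p$, where $a>0$ is fixed and bounded away from $\alpha$. Then
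$\mathfrak R(\V_T)\asymp n^{-\min(a,\alpha)/2}$, with constants that also depend
on these assumptions.
\end{corollary}

\begin{proof}
The entropy numbers are $\ent_m\asymp2^{-m/k}$ in (a), and
$\ent_m\asymp m^{-a/2}$ for $m\le p$ in (b)
\citep[Section~1.3]{CarlStephani1990}. Theorem~\ref{thm:upper-gen} gives the
upper bounds. For the lower bounds, apply Theorem~\ref{thm:lower-gen} with
$m=\min(k,n)$ in (a), and with $m=n$ in (b) when $a<\alpha$. When $a>\alpha$,
apply it with $m=1$ to the longest axis of $\V_T$. In each case $\chi_m\asymp1$.
\end{proof}

Part (a) joins the rates of \citet{Lu2026} and \citet{Dicker2016}. With known
$\Sigma$, the rate is $(\tr T/n)^{1/2}$, again by the moment estimator and
Assouad's lemma. In (b), ignorance of $\Sigma$ thus costs a constant factor when
$a<\alpha$ and a power of $n$ when $a>\alpha$.

\appendix
\newpage
\section*{Appendix}

\section{Proofs of Upper Bounds}\label{app:upper}

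\subsection{The Thresholded Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper-coord}]
Put $\Delta_j=(g_{j-1}-g_j)(\Sigma)\beta$ and $z_j=\xi_j-\xi_{j-1}$. By
\eqref{eq:filters},
\[
 \hb^{(j)}-\hb^{(j-1)}=\Delta_j+z_j,\qquad
 \beta=\sum_{j=1}^J\Delta_j+g_J(\Sigma)\beta,\qquad
 \|\Delta_j\|_2\lesssim e^{-\alpha j}.
\]

\proofstep{A deterministic bound.}
If $|z|\le\lambda$, then $\soft_\lambda(x+z)$ lies between $0$ and $x$ and within
$2\lambda$ of $x$. Since $\soft_\lambda$ is $1$-Lipschitz, for all real $x,z$,
\[
 |\soft_\lambda(x+z)-x|\le\min\{|x|,2\lambda\}+(|z|-\lambda)_+ .
\]
Let $N=\sum_{j=1}^J(|z_j|-\lambda_j)_+\in\R^p$, with operations taken
coordinatewise. Clipping does not increase any error. Hence, for every
$0\le j_0\le J$,
\[
 |\hb^{\rm th}_i-\beta_i|\le2\sum_{j\le j_0}\lambda_j+y_i+N_i,\qquad
 y=\sum_{j>j_0}|\Delta_j|+|g_J(\Sigma)\beta|,\qquad
 \|y\|_2\lesssim e^{-\alpha j_0}.
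\]
As $|y+N|_{(k)}\le|y|_{(\lceil k/2\rceil)}+|N|_{(\lceil k/2\rceil)}$, we obtain
\[
 |\hb^{\rm th}-\beta|_{(k)}\lesssim
 e^{(1-\alpha)j_0}\sqrt{j_0/n}+e^{-\alpha j_0}k^{-1/2}+k^{-1/q_*}\|N\|_{q_*}.
\]
Choose $j_0=\max\{0,\lfloor\frac12\log(n/\{k\log(ep/k)\})\rfloor\}$. Because
$1\le k\log(ep/k)\le p$, we have $j_0\le J$,
$e^{2j_0}\asymp n/\{k\log(ep/k)\}$ and $j_0\le\log(ep/k)$. The first two terms
are then $O(\rho_k)$. Also $\rho_k\ge n^{-\alpha/2}k^{-1/q_*}$, so
\begin{equation}\label{eq:ratio}
 \max_k|\hb^{\rm th}-\beta|_{(k)}/\rho_k\lesssim1+n^{\alpha/2}\|N\|_{q_*}.
\end{equation}

\proofstep{Threshold exceedances.}
Apply Lemma~\ref{lem:moments} with $r=q_*j=O(\log n)$. For large $C_*$ it gives
$\|\ind_{\mathcal B}z_{ji}\|_{L^r}\le\lambda_j/e$ for every coordinate $i$. Since
$(|z|-\lambda)_+^{q_*}\le\lambda^{q_*}(|z|/\lambda)^r$,
\[
 \|\ind_{\mathcal B}N_i\|_{L^{q_*}}\le\sum_{j=1}^J\lambda_je^{-j}\lesssim n^{-1/2},
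 \qquad
 \E\ind_{\mathcal B}\|N\|_{q_*}\lesssim n^{1/q_*-1/2}=n^{-\alpha/2}.
\]
On $\mathcal B^c$, clipping bounds the left side of \eqref{eq:ratio} by
$C\sqrt n$, so this event contributes $o(1)$.
\end{proof}

\subsection{The Chained Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper-gen}]
Telescoping gives
\[
 \widehat T(v)-v^\top\beta=-\langle v-\pi_0v,\beta\rangle
 +\sum_{j=1}^J\langle\pi_{j-1}v-\pi_jv,\ \xi_j-g_j(\Sigma)\beta\rangle.
\]
At level $j$ there are at most $4^{m_{j-1}}$ distinct links
$\pi_{j-1}v-\pi_jv$, each of norm at most $2\ent_{m_j}$. Take $r=2m_{j-1}$. The
expected maximum of $4^{m_{j-1}}$ variables is at most twice their largest $L^r$
norm. Since $r/n\asymp e^{-2j}$, the factor in braces in Lemma~\ref{lem:moments}
is bounded. That lemma and \eqref{eq:filters} yield
\[
 \E\ind_{\mathcal B}\sup_{v\in\V}|\widehat T(v)-v^\top\beta|
 \lesssim\sum_{j=0}^J\ent_{m_j}e^{-\alpha j}
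 \lesssim\sum_{j=0}^J\ \sum_{m_j/2<m\le m_j}\frac{\ent_m}m\Big(\frac mn\Big)^{\alpha/2},
\]
where we used the monotonicity of $\ent_m$. Each $m$ occurs in a bounded number
of the inner sums. The loss of $\hb^{\V}$ is at most
$2\sup_v|\widehat T(v)-v^\top\beta|$. It is also at most $2B_0\ent_1$, which
handles $\mathcal B^c$.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

In the setting of Theorem~\ref{thm:shift}, let $m$ be an integer and
$\theta_1,\dots,\theta_{2^m}\in B_E$. Draw an index $I$ uniformly, and then draw
parameters and data from $\QQ_{\theta_I}$. Call the joint law $\QQ$. Every test
$\widehat I(X,Y)$ satisfies
\begin{equation}\label{eq:testing}
 \QQ(\widehat I\ne I)\ge0.28-o(1).
\end{equation}
To see this, note that $X$ is independent of $I$, and fix $X$ with
$\|H\|_\op\le\bar\sigma\sqrt m/10$. Put $Q_i=N(H\theta_i,\Xi)$ and
$Q_0=N(0,\Xi)$. Then
$\int(\mathrm dQ_i/\mathrm dQ_0)^2\dd Q_0=\exp(\|\Xi^{-1/2}H\theta_i\|_2^2)
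\le e^{m/100}$. Two applications of the Cauchy--Schwarz inequality give
\[
 2^{-m}\sum_iQ_i(\widehat I=i)\le2^{-m}e^{m/200}\sum_iQ_0(\widehat I=i)^{1/2}
 \le(e^{0.01}/2)^{m/2}\le0.72,
\]
which proves \eqref{eq:testing}. Moreover, by Theorem~\ref{thm:shift}(ii), any
event $F$ defined by $(X,Y,\beta)$ and any mixture $\QQ$ of the laws $\QQ_\theta$
satisfy
\begin{equation}\label{eq:transfer}
 \sup_{P\in\G}P(F)\ge\QQ(F)-o(1).
\end{equation}

\subsection{Coordinate Errors}

\begin{proof}[Proof of Theorem~\ref{thm:lower-coord}]
Let $E$ be spanned by the first $N=\lceil\sqrt{kn}\rceil$ coordinate vectors, and
let $k/n$ be below a small constant. The constant-weight Varshamov--Gilbert bound
\citep[Lemma~4.10]{Massart2007} provides $2^m$ sets
$\mathcal S_i\subset\{1,\dots,N\}$ of size $2k$ whose pairwise symmetric
differences have size at least $2k$, with
\[
 m\asymp k\log(N/k)\asymp k\log(n/k).
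\]
For small $k/n$ we have $k\le m\le c_0n$ and
$N/n\le2\sqrt{k/n}\le c_0/\log^3(n/m)$. Theorem~\ref{thm:shift} therefore
applies.

Take $\theta_i=\ind_{\mathcal S_i}/\sqrt{2k}$ and
$w=b/(2\sqrt{2k})\asymp\rho_k$. Under $\QQ_{\theta_i}$, the first $N$ coordinates
of $\beta$ equal $2w$ on $\mathcal S_i$ and zero elsewhere. If
$|\tb-\beta|_{(k)}<w$, the set $\{j\le N:\tb_j>w\}$ differs from $\mathcal S_I$
in at most $k-1$ places, and the nearest $\mathcal S_i$ identifies $I$. Now apply
\eqref{eq:testing} and \eqref{eq:transfer}.
\end{proof}

\subsection{General Families of Loadings}

\begin{proof}[Proof of Theorem~\ref{thm:lower-gen}]
We pass to a local packing, as in \citet{YangBarron1999}. We then use the
loadings themselves as parameters, as in the duality argument of
\citet{Tomczak1987}.

\proofstep{A local packing.}
Let $w(m)=\chi_m(m/n)^{\alpha/2}$. Changing $m$ by a bounded factor changes
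$w(m)$ by a bounded factor. Let $m_*$ maximize $w(m)\ent_m$ over $1\le m\le n$,
and put $\ent=\ent_{m_*}>0$. By maximality,
$\ent_{\lceil m_*/2\rceil}\le C_1\ent$. A maximal $\ent/2$-separated subset of
$\V$ has more than $2^{m_*-1}$ points. So more than $2^{\lfloor m_*/2\rfloor}$ of
these points lie in one ball of radius $C_1\ent$. For a small constant
$c_*\le c_0$, keep $2^m$ of them, where
\[
 m=\max\big\{1,\min(\lfloor m_*/2\rfloor,\lfloor c_*n\rfloor)\big\}\asymp m_*.
\]
The retained points satisfy $\ent/2\le\|v_i-v_j\|_2\le2C_1\ent$ for $i\ne j$.

\proofstep{The subspace.}
Let $k=\min\{D,\lfloor c_0n/\log^3(n/m)\rfloor\}$ and
$\chi=\sqrt{k/D}\asymp\chi_m$. There is a $k$-dimensional subspace $E$ of the
span of $\V$ with
\[
 \tfrac12\chi\|v_i-v_j\|_2\le\|P_E(v_i-v_j)\|_2\le2\chi\|v_i-v_j\|_2
 \quad\text{for all }i,j.
\]
This is trivial if $k=D$. Otherwise $k/m$ is large when $c_*$ is small, and the
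Johnson--Lindenstrauss lemma applies \citep[Theorem~5.3.1]{Vershynin2018}. Use
Theorem~\ref{thm:shift} with $\theta_i=P_E(v_i-v_1)/(4C_1\chi\ent)\in B_E$. In
the seminorm $|x|_*=\max_{i,j}|\langle v_i-v_j,x\rangle|$, for $i\ne j$,
\[
 |b\theta_i-b\theta_j|_*\ge\frac{b\|P_E(v_i-v_j)\|_2^2}{4C_1\chi\ent}
 \ge4\Delta,\qquad \Delta=\frac{b\chi\ent}{256C_1}.
\]

\proofstep{The component outside $E$.}
By Theorem~\ref{thm:shift}(i)--(ii), $\beta-b\theta_I$ has a uniform direction in
$E^\perp$, and its norm is at most $B_0$ with probability $1-o(1)$. Concentration
on the sphere and a union bound over $4^m$ pairs give
$|\beta-b\theta_I|_*\le C\ent\sqrt{m/n}$ with probability at least $0.99-o(1)$.
The ratio of this bound to $\Delta$ is at most
$C(m/n)^{(1-\alpha)/2}\log^{3/2}(n/m)$, with $C$ independent of $c_*$. It is
below one if $c_*$ is small.

On this event, $|\tb-\beta|_*<\Delta$ implies that the point $b\theta_i$ nearest
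to $\tb$ in $|\cdot|_*$ identifies $I$. By \eqref{eq:testing} and
\eqref{eq:transfer}, $\sup_{P\in\G}P(|\tb-\beta|_*\ge\Delta)\ge1/4$. Finally,
$|x|_*\le2\sup_{v\in\V}|v^\top x|$ and $\Delta\asymp w(m_*)\ent_{m_*}$.
\end{proof}

\subsection{Linear Estimators}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $E$ be spanned by the first $k=\lfloor c_0n/\log^3n\rfloor$ coordinate
vectors, and apply Theorem~\ref{thm:shift} with $m=k^{2/q}$. Take $\theta=e_I$
with $I$ uniform on $\{1,\dots,k\}$. Fix $X$ with
$\|H\|_\op\le\bar\sigma\sqrt m/10$, and let $\mathsf A_i$ be the $i$th row of
$\mathsf A(X)$. Given $I$, the error in coordinate $i\le k$ is Gaussian with mean
$\mathsf A_iHe_I-b\ind_{\{i=I\}}$ and standard deviation at least
$\bar\sigma\|\mathsf A_i\|_2$. Call $i\le k$ heavy if
$\bar\sigma\|\mathsf A_i\|_2\ge b/\sqrt m$, and light otherwise.

Suppose at least $k/2$ indices are light. Then $I$ is light with probability at
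least $1/2$, and in that case its error has mean at most $-0.9b$. Hence
$\|\tb-\beta\|_q\ge0.9b$ with probability at least $1/4$.

Otherwise at least $k/2$ indices are heavy. Each of them has absolute error at
least $b/(8\sqrt m)$ with probability at least $0.9$. By Markov's inequality,
with probability at least $0.8$ this happens for at least half of them. Then
$\|\tb-\beta\|_q\ge(k/4)^{1/q}b/(8\sqrt m)\ge b/16$.

By \eqref{eq:transfer}, the maximal risk is at least a constant times
$b\asymp(k^{2/q}/n)^{\alpha/2}$.
\end{proof}

\section{Moments of the Bocca Estimator}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $\mathcal B=\mathcal A\cap\{\|\varepsilon\|_2\le2\sqrt n\}$,
$A=e^{(1-\alpha)j}$ and $\psi(\mu)=(1-g_j(\mu))/\mu$. By \eqref{eq:filters} and
the maximum principle, $|g_j|+|\psi|\lesssim A$ on and inside
$\Gamma_{\delta_j}$. We replace the estimator by a smooth function of
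$(Z,\varepsilon)$ and use the second-order Poincar\'e method of
\citet{Chatterjee2009}.

\proofstep{A smooth surrogate.}
On and outside $\Gamma_u$ we have
$\|\Sigma(\mu-\Sigma)^{-1}\|_\op\le1/\{\sqrt\gamma(1+u)\}$. For distinct
$\mu,\nu$ in that region,
\begin{equation}\label{eq:univalent}
 \Real\frac{\zeta(\mu)-\zeta(\nu)}{\mu-\nu}
 =1-\Real\frac1n\tr\{\Sigma^2(\mu-\Sigma)^{-1}(\nu-\Sigma)^{-1}\}
 \ge1-(1+u)^{-2}.
\end{equation}
Take $u=\delta$. The choice $\nu=\bar\mu$ shows that $\zeta$ is real only at real
points, and real $\mu,\nu$ show that $\zeta$ increases along both real rays. So
$\zeta$ takes no value in the bounded interval $\mathcal I$ on or outside
$\Gamma_\delta$.

For $\mu\in\Gamma_{\delta_j}$, the disk of radius $\delta_j/2$ about $\mu$ lies
outside $\Gamma_{\delta_j/2}$, and $\delta_j/2>\delta$. By \eqref{eq:univalent}
and Rouch\'e's theorem, its image contains a disk of radius $c\delta_j^2$ about
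$\zeta(\mu)$. Thus $\zeta(\Gamma_{\delta_j})$ is at distance at least $cj^{-2}$
from $\mathcal I$. Multiply
\[
 x\longmapsto-\Real\frac1{2\pi\ii}\oint_{\Gamma_{\delta_j}}
 \frac{\psi(\mu)}{x-\zeta(\mu)}\dd\mu
\]
by a smooth cutoff that equals one on $\mathcal I$ and vanishes beyond half that
distance. This gives a deterministic smooth function $\phi$ with bounded support
and $\|\phi^{(i)}\|_\infty\lesssim Aj^{10}$ for $0\le i\le4$. For
$x\in\mathcal I$, the contour may be moved to $\Gamma_\delta$. Therefore
$F=n^{-1}v^\top X^\top\phi(\widehat S)Y$ satisfies, by
Proposition~\ref{prop:lu}(b),
\begin{equation}\label{eq:surrogate}
 |F-v^\top\hb^{(j)}|\lesssim An^{-3/4}\log^Cn\lesssim An^{-1/2}
 \quad\text{on }\mathcal B.
\end{equation}

\proofstep{Derivatives.}
With $f(x)=(x+x^2)\phi(x^2)$, we can write
\[
 F=\begin{pmatrix}v\\0\end{pmatrix}^{\!\top}f(\mathsf H)
   \begin{pmatrix}\beta\\ \sigma\varepsilon/\sqrt n\end{pmatrix},\qquad
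 \mathsf H=\frac1{\sqrt n}\begin{pmatrix}0&X^\top\\X&0\end{pmatrix}.
\]
Fourier inversion gives $f(\mathsf H)=\int\widehat f(t)e^{\ii t\mathsf H}\dd t$,
and $\int(1+t^2)|\widehat f(t)|\dd t\lesssim Aj^{10}$. By Duhamel's formula, the
first and second derivatives of $e^{\ii t\mathsf H}$, in symmetric directions of
unit operator norm, are bounded by $|t|$ and $t^2$. A perturbation of
$G=(Z,\varepsilon)$ of unit Euclidean norm changes $\mathsf H$ and the right-hand
vector by $O(n^{-1/2})$. Hence
\begin{equation}\label{eq:derivs}
 |F|+\sqrt n\,\|\nabla F\|_2+n\|\nabla^2F\|_\op
 \lesssim Aj^{10}\big(1+\|\varepsilon\|_2/\sqrt n\big).
\end{equation}
The last factor has bounded $L^{4n}$ norm. Put
$F_0=v^\top(\beta-g_j(\Sigma)\beta)$. Using Proposition~\ref{prop:lu}(c) and
\eqref{eq:surrogate} on $\mathcal B$, and \eqref{eq:derivs} on $\mathcal B^c$, we
get $\E(F-F_0)^2\lesssim A^2/n$. This bounds both $\operatorname{Var}F$ and
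$(\E F-F_0)^2$.

\proofstep{Higher moments.}
Let $G'$ be an independent copy of $G$, with expectation $\E'$, and define
\[
 \Upsilon(G)=\int_0^1\big\langle\nabla F(G),
 \E'\nabla F(uG+\sqrt{1-u^2}\,G')\big\rangle\dd u.
\]
The Gaussian covariance identity states that
$\operatorname{Cov}(F,h(F))=\E[h'(F)\Upsilon]$ for $C^1$ functions $h$ whose
derivative has polynomial growth. The choice $h(x)=x$ gives
$\E\Upsilon=\operatorname{Var}F$. The choice $h(x)=(x-\E F)|x-\E F|^{r-2}$ and
H\"older's inequality give
\[
 \|F-\E F\|_{L^r}^2\le(r-1)\|\Upsilon\|_{L^{r/2}}.
\]
The Gaussian moment inequality \citep{Pisier1986} bounds
$\|\Upsilon-\E\Upsilon\|_{L^r}$ by
$C\sqrt r\,\big\|\|\nabla\Upsilon\|_2\big\|_{L^r}$. By the product rule,
H\"older's inequality and \eqref{eq:derivs},
\[
 \big\|\|\nabla\Upsilon\|_2\big\|_{L^r}
 \le2\big\|\|\nabla F\|_2\big\|_{L^{2r}}\big\|\|\nabla^2F\|_\op\big\|_{L^{2r}}
 \lesssim A^2j^{20}n^{-3/2}.
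\]
Thus $\|F-F_0\|_{L^r}^2\lesssim(rA^2/n)(1+j^{20}\sqrt{r/n})$. Together with
\eqref{eq:surrogate}, this proves the lemma.
\end{proof}

\section{The Gaussian Shift Experiment}\label{app:shift}

Throughout this section $1\le m\le c_0n$, and
\[
 \eta=\frac1{\log(n/m)},\qquad t_0=\frac\gamma{\kappa-1}-\frac1\kappa,\qquad
 t_*=t_0+\eta,\qquad x_\pm=\big(\sqrt\gamma\pm(1+\eta)\big)^2.
\]
Then $\eta\ge1/\log n$, and $\eta$ is small when $c_0$ is small. The numbers
$t_0,t_*,x_-$ and $x_+-x_-$ are positive and of order one. Implicit constants in
this section do not depend on $c_0$ once it is small enough.

\subsection{A Rational Function}

The following function is a relative of Zolotarev's extremal rational functions
for two intervals. We obtain it by periodizing the reciprocal hyperbolic cosine
used by \citet{Lu2026}.

\begin{lemma}\label{lem:rational}
There are an integer $K\asymp1/\eta$, numbers $t_1,\dots,t_K>t_*$ and a real
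rational function
\[
 R(x)=R(0)-\sum_{l=1}^Kw_l\frac x{x+t_l}
\]
such that
\[
 R(0)\asymp(m/n)^{\alpha/2},\qquad \sup_{[x_-,x_+]}|R|\lesssim\sqrt{m/n},\qquad
 |w_l|\lesssim\sqrt{t_l-t_*}\,/K.
\]
\end{lemma}

\begin{proof}
Let $Q(x)=(x+t_*)(x-x_-)(x-x_+)$, and define $\omega,h\asymp1$ and $a\in(0,1)$ by
\[
 \pi\omega=\int_{-\infty}^{-t_*}|Q|^{-1/2},\qquad
 h\omega=\int_{-t_*}^{x_-}Q^{-1/2},\qquad
 ah\omega=\int_{-t_*}^{0}Q^{-1/2}.
\]
The nonconstant solution of $\mathsf x'(z)^2=\omega^2Q(\mathsf x(z))$ with
$\mathsf x(0)=-t_*$ is an affine function of a translated Weierstrass function
\citep[Chapter~20]{WW1927}. It is even and elliptic of order two, with periods
$2h$ and $2\pi\ii$, and its pole is at $\pi\ii$. It maps the segments $[0,h]$,
$[h,h+\pi\ii]$ and $[0,\pi\ii)$ bijectively onto $[-t_*,x_-]$, $[x_-,x_+]$ and
$(-\infty,-t_*]$, and $\mathsf x(ah)=0$.

\proofstep{The exponent.}
The map $\mathsf x$ sends the cylinder $\{0<\Real z<h\}/2\pi\ii\mathbb Z$
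conformally onto $\Omega=\C\setminus((-\infty,-t_*]\cup[x_-,x_+])$. So $a$ is the
value at zero of the bounded harmonic function on $\Omega$ that equals $0$ on the
ray and $1$ on $[x_-,x_+]$. When $\eta=0$, the Joukowski map
\[
 \mu\longmapsto1+\gamma+(\mu-1)+\frac\gamma{\mu-1}
\]
sends the slit disk of Section~\ref{sec:setup} conformally onto $\Omega$. It
fixes zero, takes the slit to the ray, and takes the circle to $[x_-,x_+]$. Hence
$a=\alpha$ at $\eta=0$. The three integrals are smooth functions of the
well-separated roots of $Q$, so in general $a=\alpha+O(\eta)$.

\proofstep{The function.}
Let $K=\lceil1/(2h\eta)\rceil$, so that $e^{-Kh}\asymp\sqrt{m/n}$, and put
\[
 \Phi(z)=\sum_{j\in\mathbb Z}\frac1{\cosh(K(z-2jh))}.
\]
This is an even elliptic function with periods $2h$ and $2\pi\ii$, and it is real
on the real axis. Hence $\Phi=R\circ\mathsf x$ for a real rational function $R$.
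Modulo periods, the poles of $\Phi$ are $\pm z_l$, where
$z_l=\pi\ii(l-\frac12)/K$ for $1\le l\le K$. They are simple, have residues of
modulus $1/K$, and are not half-periods. Therefore $R$ is finite at infinity, and
its only poles are simple ones at $-t_l=\mathsf x(z_l)<-t_*$. So $R$ has the
stated form. Its residue $w_lt_l$ at $-t_l$ satisfies
\[
 |w_l|t_l=\frac{|\mathsf x'(z_l)|}K=\frac{\omega|Q(-t_l)|^{1/2}}K
 \lesssim\frac{t_l\sqrt{t_l-t_*}}K.
\]
On the line $\Real z=h$, we have
$|\Phi(z)|\le\sum_j1/\sinh(Kh|2j-1|)\lesssim e^{-Kh}$. At $z=ah$ all terms are
positive, and
$R(0)=\Phi(ah)\asymp e^{-Kah}\asymp(m/n)^{a/2}\asymp(m/n)^{\alpha/2}$. The last
step uses $|a-\alpha|\log(n/m)\lesssim1$.
\end{proof}

\subsection{Construction of the Prior}

Let $k=\dim E$ and $d=p-k$. Use orthonormal coordinates adapted to
$\R^p=E\oplus E^\perp$, and write $X=(X_E,W)$ with $W\in\R^{n\times d}$. For
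small constants $\tau_1,\tau_2>0$ chosen below, put
\[
 a_l=\tau_1\sqrt{\frac{1-t_*/t_l}K},\qquad
 f_l=\frac{\tau_2w_l}{a_l},\qquad b=\tau_2R(0).
\]
Lemma~\ref{lem:rational} gives $f_l^2\lesssim(\tau_2/\tau_1)^2t_l/K$. Let
$\Pi=(I_k,0)\in\R^{k\times(k+1)}$. For $V_1,\dots,V_K\in\R^{d\times(k+1)}$,
define
\[
 U=\begin{pmatrix}a_1\Pi&\cdots&a_K\Pi\\V_1&\cdots&V_K\end{pmatrix},\qquad
 \Sigma=(I_p+UU^\top)^{-1}.
\]
The matrix $U$ has $s=(k+1)K\lesssim c_0\eta^2n$ columns. Give
$V=(V_1,\dots,V_K)$ the probability density proportional to
\begin{equation}\label{eq:prior}
 \det(I_p+UU^\top)^{-n/2}\exp\Big(-\frac n2\sum_{l=1}^Kt_l\|V_l\|_F^2\Big).
\end{equation}
For $\theta\in B_E$, let $\bar\theta=(\theta,(1-\|\theta\|_2^2)^{1/2})$, a unit
vector in $\R^{k+1}$, and set
\[
 \beta_\theta=\Big(b\theta,\ \sum_{l=1}^Kf_lV_l\bar\theta\Big).
\]

\subsection{Proof of Theorem~\ref{thm:shift}}

\begin{proof}
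The density \eqref{eq:prior} is unchanged when $V$ is multiplied on the left by
an orthogonal matrix. This gives (i). The law of $X$ does not involve $\theta$.

\proofstep{The conditional law.}
The density of $X$ given $V$ is proportional to
\[
 \det(I_p+UU^\top)^{n/2}\exp\Big(-\frac12\|X\|_F^2
 -\frac12\sum_l\|a_lX_E\Pi+WV_l\|_F^2\Big).
\]
Its determinant cancels the one in \eqref{eq:prior}. Write
$\Psi(t)=(ntI_d+W^\top W)^{-1}$. Completing the square shows that, given $X$,
\begin{equation}\label{eq:posterior}
 V_l=-a_l\Psi(t_l)W^\top X_E\Pi+\widetilde V_l,
\end{equation}
where the columns of $\widetilde V_1,\dots,\widetilde V_K$ are independent and
those of $\widetilde V_l$ are $N(0,\Psi(t_l))$. With $S=WW^\top/n$ we have
$W\Psi(t)W^\top=S(S+t)^{-1}$. Substitute \eqref{eq:posterior} into
$Y=X\beta_\theta+\bar\sigma\varepsilon$ and use $\Pi\bar\theta=\theta$ and
$\|\bar\theta\|_2=1$. This gives $Y\mid X\sim N(H\theta,\Xi)$ with
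\begin{equation}\label{eq:HXi}
 H=\tau_2R(S)X_E,\qquad
 \Xi=\bar\sigma^2I_n+\sum_lf_l^2S(S+t_l)^{-1}.
\end{equation}

\proofstep{A spectral event.}
We claim that, for a constant $c_1>0$, the $X$-measurable event
\[
 \mathcal E=\big\{\|X\|_\op^2\le nx_+,\quad\spec(S)\subset[x_-,x_+],\quad
 \tr\Psi(t_*)\le\kappa-1-c_1\eta\big\}
\]
has conditional probability $1-o(1)$ given $V$, uniformly in $V$.

Let $O\in\R^{d\times(d-s)}$ have orthonormal columns that are orthogonal to all
columns of $V$. The matrix $\Sigma$ fixes every vector $(0,Ox)$, so $WO$ is a
standard Gaussian matrix. Moreover $S\succeq S_0=WOO^\top W^\top/n$, and
$\Sigma\preceq I_p$. For $N\ge n$, the singular values of an $n\times N$ standard
Gaussian matrix lie in $[\sqrt N-\sqrt n-y,\sqrt N+\sqrt n+y]$ with probability
at least $1-2e^{-y^2/2}$ \citep[Theorem~6.1]{Wainwright2019}. Apply this to $Z$
and to $WO$ with $y=\eta\sqrt n/2$. Since $d-s\ge p-2s$ and $s/n\lesssim\eta^2$,
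the first two conditions of $\mathcal E$ follow.

For the third condition, note that
\begin{equation}\label{eq:trace}
 \tr\Psi(t)=\frac{d-n}{nt}+\frac1n\tr(S+t)^{-1}.
\end{equation}
At $t=t_*$, the last term is at most $\mathsf g=n^{-1}\tr(S_0+t_*)^{-1}$.
Gaussian integration by parts in $n^{-1}\tr\{S_0(S_0+t_*)^{-1}\}=1-t_*\mathsf g$
gives
\[
 t_*\E\mathsf g^2+\Big(t_*+\frac{d-s}n-1\Big)\E\mathsf g
 =1+\frac1{n^2}\E\tr\{S_0(S_0+t_*)^{-2}\}.
\]
By Jensen's inequality, $t_*>t_0$ and $0\le\mathsf g\le1/t_*$,
\[
 t_0(\E\mathsf g)^2+(t_0+\gamma-1)\E\mathsf g\le1+O(s/n).
\]
The definition of $t_0$ is equivalent to $(\gamma-1+\kappa^{-1})/t_0=\kappa-1$.
It follows that $y=1/(\kappa t_0)$ solves $t_0y^2+(t_0+\gamma-1)y=1$, and so
$\E\mathsf g\le1/(\kappa t_0)+O(s/n)$. As a function of $WO$, $\mathsf g$ is
$O(1/n)$-Lipschitz. Thus $\mathsf g\le\E\mathsf g+n^{-1/2}$ with probability
$1-o(1)$, and then
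\[
 \tr\Psi(t_*)\le\frac{\gamma-1}{t_*}+\frac1{\kappa t_0}+O(\eta^2)
 =\kappa-1-\frac{(\gamma-1)\eta}{t_0t_*}+O(\eta^2).
\]
This proves the claim.

On $\mathcal E$, \eqref{eq:trace} and $t_l>t_*$ give, for a constant $c_2>0$,
\begin{equation}\label{eq:Psi}
\begin{gathered}
 \tr\Psi(t_l)\le\kappa-1-c_1\eta-c_2\Big(1-\frac{t_*}{t_l}\Big),\\
 \|\Psi(t_l)\|_\op\le\frac1{nt_l},\qquad
 \|\Psi(t_l)W^\top X_E\|_\op\le\frac{x_+}{t_l}.
\end{gathered}
\end{equation}

\proofstep{The covariance constraint.}
We now condition on $X\in\mathcal E$ and use \eqref{eq:posterior}. Let
$z=(z_1,\dots,z_K)\in\R^s$ be a unit vector with blocks $z_l\in\R^{k+1}$. Then
$Uz$ is Gaussian, and its covariance is $\sum_l\|z_l\|_2^2\Psi(t_l)$ on $E^\perp$
and zero on $E$. By \eqref{eq:Psi} and the Cauchy--Schwarz inequality,
\[
 \|\E(Uz\mid X)\|_2^2\le C\Big(\sum_la_l\|z_l\|_2\Big)^2
 \le C\tau_1^2\sum_l\Big(1-\frac{t_*}{t_l}\Big)\|z_l\|_2^2.
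\]
Fix $\tau_1$ with $C\tau_1^2\le c_2$. Adding the trace of the covariance yields
\[
 \E(U^\top U\mid X)\preceq(\kappa-1-c_1\eta)I_s.
\]
The vector $Uz$ has bounded mean, and its covariance has bounded trace and
operator norm $O(1/n)$. Bernstein's inequality for Gaussian quadratic forms
therefore gives
\[
 \PP\Big(\big|\|Uz\|_2^2-\E(\|Uz\|_2^2\mid X)\big|>c_1\eta/2\ \Big|\ X\Big)
 \le4e^{-cn\eta^2}.
\]
The unit sphere of $\R^s$ has a $1/4$-net of at most $9^s$ points, and the norm
of a symmetric matrix is at most twice the largest absolute value of its
quadratic form on this net \citep[Section~4.4]{Vershynin2018}. Hence
$\|U\|_\op^2\le\kappa-1$ except with probability $4\cdot9^se^{-cn\eta^2}$. This
is $o(1)$ when $c_0$ is small, because $s\lesssim c_0\eta^2n$ and
$\eta\ge1/\log n$. Whenever $\|U\|_\op^2\le\kappa-1$, we have
$\kappa^{-1}I_p\preceq\Sigma\preceq I_p$.

\proofstep{The coefficient norm and the shift.}
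Still given $X\in\mathcal E$, the vector $\sum_lf_lV_l\bar\theta$ is Gaussian. By
\eqref{eq:Psi} and Lemma~\ref{lem:rational}, the norm of its mean and the
operator norm of its covariance are at most
\[
 \tau_2x_+\sum_l\frac{|w_l|}{t_l}\lesssim\tau_2
 \qquad\text{and}\qquad
 \sum_l\frac{f_l^2}{nt_l}\lesssim\frac{\tau_2^2}{\tau_1^2n},
\]
respectively. Also $b\lesssim\tau_2$. Since $\tau_1$ is now fixed,
$\|\beta_\theta\|_2\lesssim\tau_2$ with probability at least $1-e^{-cn}$.
Finally, on $\mathcal E$, \eqref{eq:HXi} and Lemma~\ref{lem:rational} give
\[
 \|H\|_\op\le\tau_2\sqrt{nx_+}\sup_{[x_-,x_+]}|R|\lesssim\tau_2\sqrt m.
\]
A sufficiently small $\tau_2$ completes the proof of (ii) and (iii).
\end{proof}

\end{document}
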